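# Universality and Ergodicity of Eigenvalue Trajectories in Sums of Unitary Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We follow single eigenvalues of $X(\lambda)=US+A+\lambda B$ as the coupling $\lambda$ moves along a smooth path. Here $U$ is a CUE matrix, and $A,B,S$ are bounded matrices with a limiting $*$-distribution, $S$ being invertible. We prove that at non-degenerate bulk points the rescaled spectral curve $\det(X(\lambda)-z)=0$ has a universal limit. We then prove that, inside the bulk, all but $o(N)$ trajectories are individually ergodic: each samples an explicit velocity law, and so follows a deterministic flow. Two models are solved completely. In a sum of $M$ CUE matrices, turning the phase of one summand through $2\pi$ permutes almost all eigenvalues by an asymptotic rotation through $2\pi/M$. In CUE plus $p\,$GUE, a uniformly chosen eigenvalue leaves the unit circle along a random member of an explicit family of curves, and stays on it through the topological transition.

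## I. Introduction

### A. Preface

Görlich and Jarosz [1] used the quaternion addition law [2] to compute the eigenvalue densities of CUE plus … plus CUE and of CUE plus GUE. They read the second solution as a description of how noise smears the unit circle into a domain whose hole eventually closes. Densities of this kind now have a rigorous theory [3–6].

A family of densities, however, does not say where a given eigenvalue goes. On the real line the ordering settles this. In the plane many flows have the same densities, and the eigenvalues need not follow any of them: for commuting $A$ and $B$, those of $A+tB$ pass each other on straight lines. In random models the velocities still fluctuate at order one. No fresh randomness enters along the path, so it is not evident that these fluctuations average out. We prove that they do.

Trajectories of smooth random families have been studied numerically [7, 8], and rigorously for perturbations of rank one [9]. Brownian matrix dynamics [10] and the positions of level crossings [11] have also been treated. Hall and Ho [12] conjectured deterministic trajectories for a different motion, the heat flow of polynomials. Their Conjecture 2.5 predicts a random choice of trajectory similar to Theorem 3(c) below. Parametric two-point functions and velocity laws of Gaussian ensembles are studied in [13, 14], and [13] conjectures universality of parametric correlations for diffusive dynamics.

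Several tools come from elsewhere. The limiting entire function is of the kind constructed by Vianna [15] for matrices with independent entries. Combining a partial Schur decomposition with a duality follows Maltsev and Osman [16], and the duality is Zirnbauer's colour–flavour transformation [17, 18]. Our ergodic argument adapts the indistinguishability idea of Lyons and Schramm [19] and Hopf's comparison of forward and backward averages.

Section II proves ergodicity for a Gaussian model. Section III transfers it to unitary noise. Sections IV and V solve the examples.

### B. Summary of Quaternion Approach

Let $U$ be Haar distributed on $\mathrm U(N)$. Throughout, $A,B,S$ are deterministic, have uniformly bounded norms, and converge jointly in $*$-distribution. We assume that $S$ is invertible, with no bound on its inverse. Random $A,B,S$ independent of $U$ are treated by conditioning. Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, and $\langle\cdot\rangle$ for the limiting trace.

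Put $W=A+\lambda B-z$ and
$$\Psi(\eta)=\langle\log(W^\dagger W+\eta^2S^\dagger S)\rangle-\log(1+\eta^2).$$
We say that $(z,\lambda)$ lies in the **bulk** if two conditions hold:

- $W^\dagger W+S^\dagger S$ is bounded below by a positive constant for large $N$;
- $\Psi$ has a non-degenerate critical point $\eta\in(0,\infty)$.

By Jensen's inequality this point is the unique maximum. The bulk is open, and $\Phi(z,\lambda)=\max\Psi$ is real analytic on it. For $S=1$ the bulk is the set where $\langle|W|^2\rangle>1$ and $\langle|W|^{-2}\rangle>1$, as the sign of $\Psi'$ near $0$ and $\infty$ shows.

The non-holomorphic Green's function of the quaternion method is $G=\partial_z\Phi$. Keeping $\lambda$ complex, we define
$$\rho=\frac{\Phi_{z\bar z}}{\pi},\qquad v=-\frac{\Phi_{\lambda\bar z}}{\Phi_{z\bar z}},\qquad s^2=\frac{\Phi_{\lambda\bar\lambda}}{\Phi_{z\bar z}}-|v|^2 .\tag{1}$$
Formula (9) below shows that $\rho>0$ and $s^2\ge0$. Finally, let
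$$\nu(d\xi)=\frac{2\,d^2\xi}{\pi(1+|\xi|^2)^3}.$$

### C. Results

Let $\lambda:[0,1]\to\mathbb C$ be $C^1$ with $\dot\lambda\ne0$. Label the eigenvalues $z_i(t)$ of $X(\lambda(t))$ continuously.

**Theorem 1 (ergodicity).** Let $\mathcal K$ be a compact set of pairs $(t,z)$ with $(z,\lambda(t))$ in the bulk. For a Lipschitz function $\varphi$ put $\bar\varphi(t,z)=\int\varphi\big(\dot\lambda(v+s\xi)\big)\nu(d\xi)$, and
$$\epsilon_i=\sup_I\Big|\int_I\big[\varphi(\dot z_i(t))-\bar\varphi(t,z_i(t))\big]dt\Big| ,$$
where $I$ runs over the intervals on which $(t,z_i(t))\in\mathcal K$. Then $\mathbb E\,N^{-1}\sum_i\epsilon_i\to0$.

Take $\varphi(\xi)=\xi$ and apply Gronwall's inequality. Suppose the solutions of
$$\dot z=\dot\lambda\,v(z,\lambda)\tag{2}$$
starting in a compact set remain in the bulk. Then, in probability, all but $o(N)$ of the eigenvalues starting there stay uniformly within $o(1)$ of these solutions. The theorem also determines quantities that the flow does not see. For example, $\varphi=|\cdot|$ gives the limiting length of a trajectory, which exceeds that of its flow line where $s>0$.

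**Theorem 2 (universality).** Let $(z_0,\lambda_0)$ be a bulk point with $s>0$, or a sequence converging to one. Introduce coordinates
$$\lambda=\lambda_0+\frac{\tau}{s\sqrt{\pi\rho N}},\qquad z=z_0+v(\lambda-\lambda_0)+\frac{\zeta}{\sqrt{\pi\rho N}}.$$
The curve $\det(X(\lambda)-z)=0$ converges in law, as a current of integration on $\mathbb C^2$, to the zero set of $F(\zeta,\tau,0,\dots,0)$, with $F$ defined in (4). The limit does not depend on $A,B,S$ or on the point.

**Theorem 3 (models).** Let $U,U_1,U_2,\dots$ be independent CUE matrices, and let $H$ be an independent GUE matrix with $\mathbb E\operatorname{tr}H^2=1$. Let $(\alpha,\vartheta)$ be uniform on $[0,1]\times[0,2\pi)$.

(a) For fixed $M\ge2$ and $X=U_1+\dots+U_{M-1}+e^{it}U_M$,
$$N^{-1}\sum_i\sup_{0\le t\le2\pi}|z_i(t)-e^{it/M}z_i(0)|\to0\quad\text{in probability.}$$

(b) Interpolate $U_1+\dots+U_M$ linearly to real $M\ge1$. A uniformly chosen trajectory converges in law, locally uniformly, to $e^{i\vartheta}r(M,\alpha)$. Here $r$ is the $\alpha$-quantile of the limiting radial distribution. At integers, $r=M\sqrt{\alpha/(M-1+\alpha)}$.

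(c) For $X=U+pH$, $p\ge0$, a uniformly chosen trajectory converges in law, locally uniformly, to
$$z(p)=\sqrt{\frac{\alpha}{q(1+p^2q)}}\,\Big[(1+2p^2q)\cos\vartheta+i\sin\vartheta\Big],\tag{3}$$
where $q\in(0,1)$ solves $q(1-p^2+p^2q)=\alpha$.

Below, $C$ and $\varepsilon_0$ are positive constants that may change from line to line.

## II. Gaussian Model

### A. Introduction

Let $\mathsf G_0,\dots,\mathsf G_{10}$ be independent $N\times N$ matrices of standard complex Gaussians. For $P=(\zeta,\tau,P^3,\dots,P^{10})$ put
$$\mathsf G(P)=\sum_{\mu\ge1}P^\mu\mathsf G_\mu,\qquad M(P)=\sqrt N\mathsf G_0+\mathsf G(P),\qquad F_N(P)=\frac{\det M(P)}{\det M(0)}.$$
The last eight coordinates are only a tool.

By unitary invariance we may take $M(0)=\operatorname{diag}(\sigma_1\le\sigma_2\le\cdots)$. The $\sigma_j$ converge jointly in law to the hard-edge process [20]. By Szarek's bounds [21], uniformly in $N$, each $\sigma_j$ has bounded moments and $\inf_j\sigma_j/j$ is bounded below in probability.

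Expand $F_N$ in principal minors. Given $\sigma$, the terms are orthogonal, and those of order $m$ have total second moment
$$m!\,|P|^{2m}e_m(\sigma^{-2})\le(C_\sigma|P|^2)^m/m!,$$
where $e_m$ is the elementary symmetric function and $C_\sigma$ is tight. Hence $F_N$ converges in law, locally uniformly, to
$$F(P)=\sum_{I\subset\mathbb N\text{ finite}}\det\mathsf G(P)_{I,I}\prod_{j\in I}\sigma_j^{-1},\tag{4}$$
built from infinite Gaussian arrays. The convergence is joint with the derivatives in any fixed matrix entries.

The polynomial $\det\sum_{\mu\ge0}x_\mu\mathsf G_\mu$ is $\mathrm U(11)$-invariant in law. In the limit, the law of $F$ modulo scalars is therefore invariant under $\mathrm U(10)$ and under the translations
$$(\mathcal T_QF)(P)=F(P+Q)\,e^{-P\cdot\bar Q-|Q|^2/2}.$$
The zeros of $F_N$ on the $\zeta$-axis form the spherical ensemble [22]. This process is determinantal with density at most $1/\pi$, and it converges to the Ginibre process.

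A *trajectory* is a continuous curve $\zeta_i(t)$ of zeros of $F(\cdot,t,0,\dots,0)$, with $t$ real. Let $\square$ be a unit square in the $\zeta$-plane.

**Proposition 4.** For Lipschitz $\varphi$,
$$\lim_{T\to\infty}\mathbb E\sum_{\zeta_i(0)\in\square}\Big|\frac1T\int_0^T\varphi(\dot\zeta_i)\,dt-\int\varphi\,d\nu\Big|=0 .$$

The idea is to vary one matrix entry. This reconnects trajectories near the origin but hardly affects them far away. A reconnection in the future cannot alter a backward time average, and one in the past cannot alter a forward average. The two averages agree, so neither can change.

### B. Trajectories

Define
$$\|F\|(P)=|F(P)|e^{-|P|^2/2},\qquad F^*(P)=\sup_{P'}\|F\|(P')e^{-|P-P'|}.$$
The function $\log F^*$ is 1-Lipschitz when finite. Derivatives of $\mathcal T_PF$ of any fixed order are $O(F^*(P))$ on the unit ball. At a zero $P$ we measure the distance from a collision by
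$$b(P)=|\partial_\zeta F(P)|^2e^{-|P|^2}/F^*(P)^2\le C .$$

**Lemma 5.** Almost surely $F^*$ is finite, and $\partial_\zeta F$ and $\partial_4F$ are nonzero at every zero on the $\zeta$-axis. Moreover $\mathbb E\sum_{\zeta_i\in\square}|\dot\zeta_i|^2=1/\pi$, and
$$\mathbb E\#\{\zeta_i\in\square:b<\varepsilon\}\le C\varepsilon^2.\tag{5}$$

*Proof.* Apply the Kac–Rice formula in singular value coordinates. At a zero, one singular value vanishes. The others are those of an $(N-1)$-dimensional Ginibre matrix weighted by $|\det|^4$. Call them $\sigma^\circ$, after multiplication by $\sqrt N$, and put
$$F_N^\circ(P)=\det\big(0\oplus\sigma^\circ+\mathsf G(P)\big)\Big/\prod\sigma_j^\circ .$$
Its gradient $(\gamma_\mu)$ at $0$ is standard Gaussian.

Expand along the first row and column. For Ginibre matrices, the fourth absolute moments of the determinant in dimensions $N$ and $N-1$ have ratio $N(N+1)$. This gives
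$$(\mathbb E|F_N^\circ(P)|^4)^{1/4}\le C(1+|P|^2)(1+|P|^2/N)^{N/2}.$$
By the sub-mean value inequality, a subsequential limit $F^\circ$ exists and $\mathbb E F^{\circ*}(0)^4<\infty$. Unitary covariance and the bounded moments of the zero counts give the Palm formula
$$\mathbb E\sum_{\zeta_i\in\square}\phi(\mathcal T_{\zeta_i}F)=\frac1\pi\mathbb E\big[|\gamma_1|^2\phi(F^\circ)\big]$$
for scale-invariant $\phi\ge0$. Everything except (5) follows.

Write $F^\circ=F_a+\gamma_1F_b$, with $F_a,F_b$ independent of $\gamma_1$. Both satisfy the same fourth moment bound. If $b<\varepsilon$, then either $|\gamma_1|^2<4\varepsilon F_a^*(0)^2$ or $4\varepsilon F_b^*(0)^2>1$. Each event has weighted probability $O(\varepsilon^2)$. ∎

**Lemma 6.** Almost surely all trajectories extend to $\mathbb R$ as curves of simple zeros. Motion along them preserves the Palm measure. For every $m\in\mathbb Z$,
$$\mathbb E\#\{i:\zeta_i(0)\in\square,\ \min_{[m,m+1]}b<\varepsilon\}\le C\varepsilon.\tag{6}$$

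*Proof.* Work at a point $P$ of a trajectory, with $f=\mathcal T_PF$. Then
$$\frac d{dt}f_\zeta^2=2f_\zeta f_{\zeta t}-2f_{\zeta\zeta}f_t=O(F^{*2}).$$
Also $|\frac d{dt}\log F^*|\le1+|\dot\zeta|$ and $b|\dot\zeta|\le C$. Thus $b$ is Lipschitz along trajectories, with a deterministic constant.

The map $\zeta_i(0)\mapsto\zeta_i(t)$, where defined, is injective and commutes with translations. By mass transport, the image of the Palm measure is dominated by the Palm measure. By Lemma 5, $|\dot\zeta_i|+1/b$ is therefore integrable over every bounded part of the lifetime. This excludes escape to infinity. Since $b$ is Lipschitz, it also excludes $b\to0$. So the maps are bijections and preserve the measure.

A trajectory counted in (6) has $b<2\varepsilon$ for a time of order $\varepsilon$. Hence (6) follows from (5). ∎

By truncation it suffices to prove Proposition 4 for bounded Lipschitz $\varphi\ge0$. By Birkhoff's theorem, the forward and backward averages of $\varphi(\dot\zeta_i)$ converge, almost surely and in $L^1$, to the same number $V_i$. Likewise, on each trajectory the asymptotic fraction of time with $b<b_0$ tends to zero with $b_0$.

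### C. Decay of a Local Perturbation

By translation invariance we may work on the plane
$$\Pi=\{(\zeta,\tau,1,0,\dots,0)\}.$$
Fix finitely supported unit vectors $l,r$. The variable $\kappa=l^\dagger\mathsf G_3r$ is standard Gaussian, and
$$F=F_\kappa=F_0+\kappa P^3h,$$
with $(F_0,h)$ independent of $\kappa$.

**Lemma 7.** Almost surely there is $L<\infty$ such that
$$\|h\|(P)\le L|P|^{-3/2}F_\kappa^*(P)\qquad\text{for all }P\in\Pi,\ \kappa\in\mathbb C.\tag{7}$$

*Proof.* Fix $P\in\Pi$ and work at finite $N$. In bases beginning with $l$ and $r$, write
$$M(P)=\begin{pmatrix}m&x^T\\y&M'\end{pmatrix},\qquad h=\frac{\det M'}{\det M(0)} .$$
Choose the remaining basis vectors so that $M'=\operatorname{diag}(\sigma_1'\le\sigma'_2\le\cdots)$. Given $\sigma$ and $M'$, the entries of $x,y$ are independent Gaussians of variance $|P|^2$, possibly with nonzero means. For $i\ne j$, the $(i,j)$ entry of the lower right block of $\operatorname{adj}M$ is $\det M'\,y_ix_j/(\sigma_i'\sigma_j')$.

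Let $I=\{1,\dots,6\}$ and $J=\{7,\dots,12\}$. Let $\nabla'$ be the gradient in $P^4,\dots,P^{10}$. Condition on everything except the $J\times I$ entries of the lower right blocks of $\mathsf G_4,\dots,\mathsf G_{10}$. Then $\nabla'h$ is fixed, because $\operatorname{adj}M'$ is diagonal. The vector $\nabla'F_0$ is Gaussian in $\mathbb C^7$ with covariance $n^21_7$, where
$$n\ge|h|\,|y_I|\,|x_J|/\sigma_{12}'^{\,2}.$$

Thus $D=\inf_\kappa|\nabla'F_\kappa|$ dominates the length of a six-dimensional Gaussian vector. Such lengths have finite negative tenth moments, uniformly in the mean. By interlacing, $\sigma'_{12}$ is at most the thirteenth smallest singular value of the Ginibre matrix $M(P)$. Hence
$$\mathbb E(|h|/D)^{10}\le C|P|^{-20}\quad\text{for }N\ge|P|^2,$$
and Fatou's lemma passes this bound to the limit.

The function $\inf_\kappa F_\kappa^*$ is log-Lipschitz and is at least $\varepsilon_0De^{-|P|^2/2}$. By the sub-mean value inequality for $h$, the best constant in (7) satisfies
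$$\mathbb EL^{10}\le C\int_\Pi|P|^{15}\,\mathbb E(|h|/D)^{10}\,d^4P<\infty .\qquad∎$$

We use (7) through the following consequence of Rouché's theorem and Cauchy's estimates.

**Stability.** Let $P\in\Pi$ be a zero of $F$. Suppose a holomorphic perturbation has weighted modulus at most $\varepsilon F^*(P)$ on the unit ball about $P$ in $\Pi$, and that $b(P)\ge C\varepsilon$. Then, at the same $\tau$, the perturbed function has exactly one zero within $\varepsilon_0\sqrt b$ of $P$. This zero is displaced by $O(\varepsilon b^{-1/2})$, and its velocity changes by $O(\varepsilon b^{-3/2})$.

### D. Reconnection

**Lemma 8.** Almost surely all the $V_i$ are equal.

*Proof.* By invariance we may replace the real time axis by the line $t\mapsto\tau_0+e^{i\psi}t$. Choose $(\tau_0,\psi)$ independently of $F$, with a compactly supported density. Fix $e\in\{1,i\}$ and put $\kappa_x=\kappa+xe$ for $0\le x\le1$.

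*Step 1: collisions occur at one time only.* Almost surely the curve $F=0$ in $\Pi$ contains no line $\tau=\text{const}$. Indeed it contains at most countably many lines, and its law is isotropic. By Lemma 5 it has no repeated component.

So the analytic set $\{(P,\kappa):F_\kappa=\partial_\zeta F_\kappa=0\}$ has discrete fibres over almost every $\kappa$. Away from countably many values of $\kappa$, which our segment avoids, it is a curve unramified over $\kappa$. Hence the multiple zeros of $F_{\kappa_x}$ occur at complex times lying on countably many smooth arcs $\tau_j(x)$.

The real lines through two distinct points $\tau_j(x),\tau_{j'}(x)$ form countably many one-parameter families, and so a null set. The arcs themselves have zero area. Almost surely, therefore, for every $x$, collisions on our line occur at no more than one time, and that time is nonzero.

*Step 2: distant collisions can be neglected.* Let $\delta=2^{-n}$ and fix integers $K,L_0$. Call a zero $P$ *dangerous* if
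$$b(P)<\delta L_0|P|^{-3/2}.$$
Let $Z_n(R)$ count the pairs consisting of a mesh point $x\in\delta\mathbb Z\cap[0,1]$ and a trajectory of $F_{\kappa_x}$ that starts in $|\zeta|\le K$ and has a dangerous point with $|P|>R$.

On $|\kappa|\le K$, the density of $\kappa_x$ is at most a constant times that of $\kappa$. By (6),
$$\mathbb E[Z_n(R);|\kappa|\le K]\le C\delta^{-1}\sum_m\delta\max(R,|m|-C)^{-3/2}\le CR^{-1/2}.$$
By Fatou's lemma, almost surely on $|\kappa|\le K$ there is an $R$ with $Z_n(R)=0$ for infinitely many $n$. This holds for all $K,L_0$. We take $L_0$ to be a large multiple of $L$.

*Step 3: the average is unchanged.* Let $\zeta(x)$ be a continuous branch of zeros at time $0$, over a compact interval of $x$. Take $K$ large enough to bound it and $\kappa$. For dyadic $x$, the average $V(x)$ of its trajectory is defined. Suppose it is not constant. Then for every large $n$ it differs at two adjacent mesh points $x$ and $x+\delta$.

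If the trajectory at $x$ had no dangerous point at $t\ge0$, stability and (7) would continue its whole future from $x$ to $x+\delta$. Wherever $b\ge b_0$, the change in velocity would tend to zero as $t\to\infty$. The forward averages would then agree. The same argument applies to $t\le0$.

There are therefore dangerous points both at some $t\ge0$ and at some $t\le0$. By Step 2 they lie in $|P|\le R$ for infinitely many $n$. The functions $F^*_{\kappa_x}$ are bounded there uniformly in $x$, by convexity in $x$. Passing to a limit, we obtain one value of $x$ with collisions both at $t\ge0$ and at $t\le0$. This contradicts Step 1.

*Step 4: comparison of different zeros.* At time $0$, the zeros with $h\ne0$ solve $\kappa=m(\zeta)$, where $m=-F_0/h$. If $h$ vanishes identically or $m$ is constant, there are almost surely no such zeros. Otherwise let $V(\zeta)$ be the average of the trajectory of $F_{m(\zeta)}$ through $\zeta$. It is defined for almost every $\zeta$.

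Away from the zeros of $h$ and of $m'$, we can use $\kappa$ as a local coordinate. By Step 3, $V$ is almost everywhere invariant under small real and imaginary dyadic shifts of this coordinate. It is thus locally constant almost everywhere. The complement of a discrete set is connected, so $V$ is almost everywhere constant. Hence, almost surely, all zeros with $h\ne0$ have the same average.

Let $h_{ij}$ correspond to coordinate vectors $l,r$. On $\Pi$ we have $\partial_4F=\sum h_{ij}(\mathsf G_4)_{ij}$, with $\mathsf G_4$ independent of the zeros. By Lemma 5, the $h_{ij}$ do not all vanish at any zero at time $0$. For any two such zeros, some $(l,r)$ in a fixed countable dense family therefore has $h\ne0$ at both. ∎

### E. Identification of the Average

Call the common value $V$. By mass transport and the ergodic theorem for translations in $(\zeta,t)$, it is also the average of $\varphi(\dot\zeta)$ over all zeros in a growing space-time box.

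Resample one entry of $\mathsf G_1$ or $\mathsf G_2$. This adds a multiple of $\zeta h$ or $\tau h$ to $F$, which has weighted modulus $O(|P|^{-1/2}F^*)$ by (7). By stability, distant zeros with $b\ge b_0$ have distinct partners after resampling, with nearly equal positions and velocities. Let $b_0\to0$, and then exchange the two functions. We find that $V$ is unchanged. By Kolmogorov's zero–one law, $V$ is a function of $(\sigma,\mathsf G_3)$.

Now weight the probability by any bounded positive function of $V$. The weighted law of the curve in $\Pi$ is invariant under $\mathrm U(2)$ and under translations in $(\zeta,t)$. It is therefore invariant under all unitary motions of $\Pi$.

Under area measure its tangent line is then uniform on $\mathbb{CP}^1$, so the slope $\xi=d\zeta/d\tau$ has density proportional to $(1+|\xi|^2)^{-2}$. Projecting area to the $\tau$-plane contributes a further factor $(1+|\xi|^2)^{-1}$. Thus the Palm law of the velocity is $\nu$ for every such weight, which forces $V=\int\varphi\,d\nu$. Proposition 4 follows. ∎

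## III. Spectral Curve for Unitary Noise

### A. Introduction

At a bulk point, the finite-$N$ version of $\Psi$ also has a non-degenerate critical point $\eta$. Multiply $X-z$ on the right by $(W^\dagger W+\eta^2S^\dagger S)^{-1/2}$, evaluated at the base point, and use singular value decompositions. In linear coordinates $P=(\zeta,\tau)$ of scale $N^{-1/2}$, the spectral curve becomes the zero set of
$$f(P)=\det\big(a(P)-\eta^{-1}Uc\big),\qquad a(P)=a+N^{-1/2}D(P),\qquad D(P)=\zeta B_1+\tau B_2 .\tag{8}$$
Here $U$ is Haar and the $B_\mu$ are bounded. The matrices $a\ge0$ and $c>0$ are diagonal, and
$$a^2+c^2=1,\qquad\theta:=\operatorname{tr}c^2=\frac{\eta^2}{1+\eta^2},\qquad\Delta:=\operatorname{tr}c^4-\theta^2\ge\varepsilon_0 .$$
The second derivative of $\Psi$ in $\log\eta^2$ is $-\Delta$. Differentiating the maximum, we find that the complex Hessian of the finite-$N$ potential $N\Phi$ in these coordinates is
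$$K_{\mu\nu}=\operatorname{tr}(B_\nu^\dagger c^2B_\mu)+\frac{\beta_\mu\bar\beta_\nu}{\Delta},\qquad\beta_\mu=\operatorname{tr}(c^2aB_\mu).\tag{9}$$
The coordinates of Theorem 2 make $K\to1_2$. That theorem is therefore part (b) of the following statement.

**Proposition 9.** (a) Locally uniformly in $P$, the zeros of $f(\cdot,\tau)$ have intensity $K_{11}/\pi+o(1)$. Weighted by $|d\zeta/d\tau|^2$, they have intensity at most $K_{22}/\pi+o(1)$.

(b) If $K\to1_2$, the divisor of $f$ converges in law to that of $F$ on $\mathbb C^2$. Zero counts in bounded subsets of a slice $\tau=\text{const}$ have bounded moments.

We compute the joint intensity $\rho_k$ of distinct zeros $P_j=(\zeta_j,\tau_j)$, $j\le k$, in a compact set. The $\tau_j$ are fixed and may repeat. For $k\ge2$ we assume $K\to1_2$. Since $|\operatorname{tr}c^2aD|^2\le\operatorname{tr}D^\dagger c^2D$, this gives
$$\operatorname{tr}D(P)^\dagger c^2D(P)\ge\varepsilon_0|P|^2.\tag{10}$$
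The letter $\varkappa$ denotes constants depending only on $N$ and $k$. Put $\beta(P)=\sum\beta_\mu P^\mu$ and
$$g(P)=\sqrt N\operatorname{tr}aD(P)-\tfrac12\operatorname{tr}(aD(P))^2+\frac{\beta(P)^2}{2\Delta}.$$

### B. Kac–Rice Formula

Kernel vectors satisfy $Ucv_j=\eta\,a(P_j)v_j$. They therefore obey the constraints
$$v_i^\dagger\big(\eta^2a(P_i)^\dagger a(P_j)-c^2\big)v_j=0 .$$
For large $N$, almost surely they are linearly independent and form a regular point of these constraints. This follows from a semialgebraic dimension count.

The configurations $(\zeta_j,[v_j])$ have real dimension $2Nk$. For independent vectors, the admissible $U$ have dimension at most $(N-k)^2$. Any set of configurations of codimension greater than $k^2$ is thus avoided. The matrices in the constraints equal $(\theta-c^2)/(1-\theta)+O(N^{-1/2})$, so they have rank at least $\varepsilon_0N$. Critical configurations therefore have codimension at least $\varepsilon_0N-O(k^2)$. A minimal dependence $v_m=\sum_{j<m}x_jv_j$ forces $\sum x_jD(P_j-P_m)v_j=0$. By (10), this restricts the independent vectors $v_1,\dots,v_{m-1}$ to a set of equally large codimension.

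The area formula now applies, and Sard's theorem shows that the zeros are almost surely simple.

Write $(v_1,\dots,v_k)=QR$, with $R$ unit upper triangular and $Q^\dagger c^2Q=\theta1_k$. Define
$$T^\mu=R\operatorname{diag}(P_j^\mu)R^{-1},\qquad\mathcal AQ=aQ+N^{-1/2}\sum_\mu B_\mu QT^\mu,\qquad\|T\|^2=\sum_\mu\operatorname{Tr}T^\mu T^{\mu\dagger}.$$
The equations become $UE=\hat E$, where $E=cQ/\sqrt\theta$ and $\hat E=\mathcal AQ/\sqrt{1-\theta}$.

In the variables $cv_j$, the product of the homogeneous projective volume forms is $dR$ times the invariant measure on frames $E$. The Jacobian of the $j$-th equation is $|\partial_\zeta\det(\eta a(P_j)c^{-1}-U)|^2$. Also $\mathbb E\,\delta(UE-\hat E)=\varkappa\,\delta(\hat E^\dagger\hat E-1)$. When we change variables from $E$ to $Q$, the powers of $\det c$ cancel, and
$$\rho_k=\varkappa\frac{(\theta(1-\theta))^{k^2}}{(1-\theta)^{Nk}}\int\frac{dR}{\det(c^2+\mathcal A^\dagger\mathcal A)}\;\mathbb E_Q\Big[\delta(J-J_0)\,\mathbb E\Big(\prod_j|\partial_\zeta f(P_j)|^2\,\Big|\,UE=\hat E\Big)\Big].\tag{11}$$
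Here
$$J=\big(Q^\dagger c^2Q,\ (\mathcal AQ)^\dagger\mathcal AQ\big),\qquad J_0=\big(\theta1_k,(1-\theta)1_k\big).$$
Under $\mathbb E_Q$, the matrix $Q$ is Gaussian with weight $\exp(-N\|cQ\|_{HS}^2-N\|\mathcal AQ\|_{HS}^2)$, which is constant on $J=J_0$. The delta function is the coarea measure on the regular part of the constraint. By Fatou's lemma, bounds on the density of $J$ also bound this measure.

### C. The Gaussian Integral

**Lemma 10.** (i) The density of $J$ is at most $CN^{k^2}(1+\|T\|)^C$. On $J=J_0$ we have $\|Q\|\le C(1+\|T\|)^k$.

(ii) We have
$$\det(c^2+\mathcal A^\dagger\mathcal A)\ge\varepsilon_0\,|e^{\sum g(P_j)}|^2\,(1+\|T\|^2/N)^{\varepsilon_0N}.$$

(iii) For bounded $T$,
$$\frac{\mathbb E_Q\,\delta(J-J_0)}{\det(c^2+\mathcal A^\dagger\mathcal A)}=C_kN^{k^2}\Delta^{-k^2/2}|e^{-\sum g(P_j)}|^2\Big(e^{-\sum K_{\mu\nu}\operatorname{Tr}T^\mu T^{\nu\dagger}}+o(1)\Big).$$
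Moreover, given $J=J_0$, we have $Q^\dagger MQ-(\operatorname{tr}M)1_k\to0$ in probability for bounded deterministic $M$.

*Proof.* (i) The operator $\mathcal A$ is block triangular, with diagonal blocks $a(P_j)$. Put $L=1+\|T\|$. Back substitution shows that the spectrum of $c^2+\mathcal A^\dagger\mathcal A$ lies in $[\varepsilon_0L^{-2k},CL^2]$. This bounds $Q$.

For a pair $\Lambda=(\Lambda^1,\Lambda^2)$ of Hermitian matrices, consider the quadratic form $\operatorname{Tr}\Lambda\cdot J$. Its $(i,j)$ block is
$$\Lambda^1_{ji}c^2+\Lambda^2_{ji}a(P_i)^\dagger a(P_j),$$
plus terms involving entries of $\Lambda^2$ with larger index sum, with coefficients $O(L^2)$. Choose $(i,j)$ to maximize $(C_1L^2)^{i+j}(|\Lambda^1_{ji}|+|\Lambda^2_{ji}|)$, with $C_1$ large. The extra terms in that block are then relatively small.

The Gram determinant of $c^2$ and $a^2$ is $\Delta$. So the block has at least $\varepsilon_0N$ singular values exceeding $\varepsilon_0L^{-C}\|\Lambda\|$. The characteristic function of $J$ is consequently bounded by
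$$\big(1+\varepsilon_0L^{-C}\|\Lambda\|^2/N^2\big)^{-\varepsilon_0N}.\tag{12}$$
Fourier inversion proves (i).

(ii) Let $T'$ be the off-diagonal part of $T$. At $T'=0$ the determinant is comparable to $|e^{\sum g(P_j)}|^2$. Let $\ell(x)$ be the logarithm of the determinant with $T_{ij}$ replaced by $x^{j-i}T_{ij}$, minus its value at $x=0$. By Cauchy–Binet, $\ell$ is subharmonic. It is radial by diagonal unitary conjugation. Hence it is convex and increasing in $\log|x|$.

For $\|T'\|\le\delta\sqrt N$, Taylor expansion gives
$$\ell(1)=\sum_{i<j}\operatorname{tr}D(T_{ij})^\dagger c^2D(T_{ij})+O\big((\delta+N^{-1/2})\|T'\|^2\big).$$
For small $\delta$ this is comparable to $\|T'\|^2$, by (10).

For larger $T'$, choose $x_0<1$ at which the scaled norm equals $\delta\sqrt N$. Comparing $x_0$ with a small fixed multiple of $x_0$ shows that the logarithmic slope of $\ell$ at $x_0$ is at least $\varepsilon_0N$. Since $1/x_0\ge(\|T'\|/\delta\sqrt N)^{1/k}$, convexity proves (ii).

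(iii) The $T^\mu$ are triangular, so a second-order expansion gives
$$\log\det(c^2+\mathcal A^\dagger\mathcal A)=2\operatorname{Re}\sum_j\Big[g(P_j)-\frac{\beta(P_j)^2}{2\Delta}\Big]+\sum\operatorname{tr}(B_\nu^\dagger c^2B_\mu)\operatorname{Tr}T^\mu T^{\nu\dagger}+o(1).$$
Put $\Omega=\sum\beta_\mu T^\mu$. Up to $O(1/N)$, the first component of $J$ has mean $\theta-N^{-1/2}(\Omega+\Omega^\dagger)$, and the sum of the two components has mean $1$. In each orthonormal Hermitian coordinate, these two variables have covariance asymptotic to
$$\frac1N\begin{pmatrix}\operatorname{tr}c^4&\theta\\\theta&1\end{pmatrix}.$$
The local central limit theorem, justified by (12), gives the density
$$C_kN^{k^2}\Delta^{-k^2/2}\big(e^{-\operatorname{Tr}(\Omega+\Omega^\dagger)^2/2\Delta}+o(1)\big).$$
Together these give the stated formula.

Now tilt the Gaussian by the exponential of $\pm\sqrt N$ times the real or imaginary part of an entry of $Q^\dagger MQ-\operatorname{tr}M$. The normalization stays bounded and (12) still holds. Deviations greater than $N^{-1/4}$ therefore have conditional probability $O(e^{-N^{1/4}})$.

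When the forms with $M=c^4,a^2c^2,a^4$ are near their means, $J$ is a submersion. So restricting to the regular part does not affect the asymptotics. ∎

### D. The Determinants

For $x=(x_1,\dots,x_k)\in(\mathbb C^2)^k$ put $\mathsf T_x^\mu=\bigoplus_j(x_j^\mu-T^\mu)$. Matrices $u\in\mathrm U(k)$ act on the index $j$.

**Lemma 11.** On $J=J_0$, for bounded $x,y$,
$$\mathbb E\Big(\prod_j(fe^{-g})(x_j)\overline{(fe^{-g})(y_j)}\,\Big|\,UE=\hat E\Big)=\varkappa\,\frac{(1-\theta)^{Nk}\Delta^{k^2/2}}{(\theta(1-\theta))^{k^2}}\,\mathcal H_N ,$$
where $|\mathcal H_N|\le C(1+\|T\|)^C$. For bounded $T$, the function $\mathcal H_N$ differs by $o(1)$, in conditional probability and uniformly in $x,y$, from
$$\mathcal H=\int_{\mathrm U(k)}e^{\sum|u_{ij}|^2K_{\mu\nu}x_i^\mu\bar y_j^\nu}\det\Big(\sum K_{\mu\nu}\,u\,\mathsf T_y^{\nu\dagger}u^\dagger\,\mathsf T_x^\mu\Big)du.\tag{13}$$

*Proof.* Conditionally, $U$ is $\hat EE^\dagger$ plus a Haar isometry between the orthogonal complements. The colour–flavour identity [17, 18] states that for $U'$ Haar on $\mathrm U(n)$,
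$$\mathbb E\prod_{j\le k}\det(M_j-L_1U'L_2)\overline{\det(M_j'-L_1U'L_2)}=\int\det\begin{pmatrix}\bigoplus M_j&Z\otimes L_1L_1^\dagger\\-Z^\dagger\otimes L_2^\dagger L_2&\bigoplus M_j'^\dagger\end{pmatrix}d\mu(Z).$$
Here $\mu$ is the probability measure on $\mathbb C^{k\times k}$ with density proportional to $\det(1+Z^\dagger Z)^{-n-2k}$.

After rescaling $Z$, we must integrate $\det\mathbb M$ against $\varkappa\,\eta^{2k^2}\det(1+\eta^2Z^\dagger Z)^{-N-k}dZ$, where
$$\mathbb M=\begin{pmatrix}\bigoplus M(x_j)&Z\otimes(1-\hat E\hat E^\dagger)\\-Z^\dagger\otimes c(1-EE^\dagger)c&\bigoplus M(y_j)^\dagger\end{pmatrix},\qquad M(x)=a(x)-\eta^{-1}\hat EE^\dagger c .$$
Let $\mathbb L$ be the same matrix with $E$ and $\hat E$ set to zero.

*Localization.* Let $w_j$ be the singular values of $Z$, and pass to its singular bases. Scale rows and columns by $(1+w_j)^{-1/2}$ on the ranges of the off-diagonal blocks, which have dimension $N-k$. The resulting matrix is bounded. Up to bounded rank and an error of norm $O(N^{-1/2})$, it equals
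$$\bigoplus_j\frac1{1+w_j}\begin{pmatrix}a&w_j\\-w_jc^2&a\end{pmatrix}.$$
By the singular value inequalities, for any $\varepsilon>0$ the integrand is at most
$$C_\varepsilon\varkappa(1-\theta)^{Nk}\prod_j(1+w_j)^{-4k}\exp\Big[N\operatorname{tr}\log\Big(\frac{a^2+w_j^2c^2}{1-\theta+\theta w_j^2}+\varepsilon\Big)\Big].$$
The fraction is bounded and has mean one. Its variance is at least $\varepsilon_0\min(1,|w_j-1|^2)$. So the complement of any fixed neighbourhood of $\mathrm U(k)$ contributes an exponentially small amount, uniformly in $Q$ and $T$. The factors $e^{-g}=e^{O(\sqrt N)}$ do not affect this.

*The large determinant.* Near $\mathrm U(k)$ write $Z=ue^{Y/2}$, with $Y$ Hermitian. At $Y=0$,
$$\mathbb L^{-1}=\begin{pmatrix}a&-u\\u^\dagger c^2&a\end{pmatrix}+O(N^{-1/2}).$$
Put $\omega=u^\dagger\operatorname{diag}\beta(x_j)\,u+\operatorname{diag}\overline{\beta(y_j)}$. The $Y$-dependent part of $\log\det\mathbb L-N\log\det(1+\eta^2Z^\dagger Z)$ is
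$$-\tfrac12N\Delta\operatorname{Tr}Y^2-\sqrt N\operatorname{Tr}Y\omega+O\big(N\|Y\|^3+\sqrt N\|Y\|^2+\|Y\|\big).$$
At $Y=0$, the logarithm of $\det\mathbb L$ consists, up to $o(1)$, of the first two terms of each $g(x_j)$ and $\overline{g(y_j)}$, together with $\sum|u_{ij}|^2\operatorname{tr}D(y_j)^\dagger c^2D(x_i)$.

Integration over $Y$ gives $\varkappa\Delta^{-k^2/2}e^{\operatorname{Tr}\omega^2/2\Delta}$. This completes $g$ and $K$, and produces the exponential in (13).

*The finite-rank correction.* We have
$$M(x_j)Q=N^{-1/2}\sum_\mu B_\mu Q(x_j^\mu-T^\mu),\qquad(1-EE^\dagger)cQ=0.$$
Border $\mathbb M$ with the columns $\mathbb M(Q,0)$ and $(0,c^2Q)$, and with the rows $(Q^\dagger c^2,0)$ and $(0,Q^\dagger)\mathbb M$, for each index $j$. This multiplies its determinant by $\theta^{2k^2}$. Row and column operations then remove all terms containing $E$. One further border represents $\hat E\hat E^\dagger$.

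Put $\Theta_x=\sum B_\mu Q\mathsf T_x^\mu$. Up to a fixed sign, $\theta^{2k^2}N^{k^2}\det\mathbb M$ is thus the determinant of the map sending $(\psi,\chi,\xi_1,\xi_2,\xi_3)$ to
$$\mathbb L\binom\psi\chi+\binom{\Theta_x\xi_1-Z(\mathcal AQ)\xi_2}{c^2Q\xi_3},\qquad Q^\dagger c^2\psi,\qquad\frac{(\mathcal AQ)^\dagger\chi}{1-\theta}-\xi_2,\qquad\Theta_y^\dagger\chi .$$
The Schur complement of $\mathbb L$ has size $3k^2$, and its entries are polynomially bounded in $\|T\|$. This proves the bound on $\mathcal H_N$.

For bounded $T$, Lemma 10(iii) evaluates the complement as $Y\to0$. Put $p=u^\dagger\sum\beta_\mu\mathsf T_x^\mu\xi_1$ and $r=\operatorname{tr}a^2c^2$. Up to $o(1)$, its three rows are
$$u\big(-p+r\xi_2+(\operatorname{tr}c^4)\xi_3\big),\qquad-\frac{p+(\operatorname{tr}a^4)\xi_2+r\xi_3}{1-\theta},$$
$$-\sum\operatorname{tr}(B_\nu^\dagger c^2B_\mu)\mathsf T_y^{\nu\dagger}u^\dagger\mathsf T_x^\mu\xi_1+\sum\bar\beta_\nu\mathsf T_y^{\nu\dagger}(\xi_2-\xi_3).$$
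Since $\operatorname{tr}a^4\operatorname{tr}c^4-r^2=\Delta$, eliminating the first two rows gives $\xi_2-\xi_3=-p/\Delta$. It contributes the factor $\pm(\Delta/(1-\theta))^{k^2}(\det u)^k$. The third row becomes $-\sum K_{\mu\nu}\mathsf T_y^{\nu\dagger}u^\dagger\mathsf T_x^\mu\xi_1$. This gives the determinant in (13).

The scalar factors multiply to
$$\eta^{2k^2}(1-\theta)^{k(N+k)}\cdot\theta^{-2k^2}\cdot\Delta^{-k^2/2}\cdot\Big(\frac{\Delta}{1-\theta}\Big)^{k^2},$$
which is the stated prefactor. ∎

### E. Proof of Proposition 9

Since $f(P_j)=0$, we have $\partial_\zeta(fe^{-g})=e^{-g}\partial_\zeta f$ at $P_j$. Insert Lemmas 10 and 11 into (11). All factors involving $\theta$, $\Delta$ and $g$ cancel.

To dominate the $R$-integral, use $T^1_{ij}$ as a coordinate when $\tau_i=\tau_j$, and $T^2_{ij}$ otherwise. Indeed, $T_{ij}^\mu$ equals $(P_j^\mu-P_i^\mu)R_{ij}$ plus a polynomial in entries nearer the diagonal. The only unbounded Jacobian factors are $|\zeta_i-\zeta_j|^{-2}$, for pairs on the same slice. For each such pair, Cauchy's estimate and the vanishing of $f$ supply a factor $|\zeta_i-\zeta_j|^4$. Lemma 10(ii) controls large $T$. Therefore
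$$\rho_k=\varkappa_{N,k}\,(I_k+o(1)),\qquad I_k=\int dR\;e^{-\sum K_{\mu\nu}\operatorname{Tr}T^\mu T^{\nu\dagger}}\prod_j\partial_{x_j^1}\bar\partial_{y_j^1}\mathcal H\Big|_{x=y=P},$$
with locally bounded convergence.

For $k=1$ we get $I_1=K_{11}$, with a locally uniform error. Weighting by $|d\zeta/d\tau|^2$ replaces $\partial_\zeta$ by $\partial_\tau$ and gives the bound $K_{22}$.

For $K=1_2$ and all $\tau_j=0$, the determinant in (13) is $\prod_{i,j}(x_j^1-\zeta_i)\overline{(y_j^1-\zeta_i)}$. So $I_k>0$ at distinct points.

We identify the constants by comparison with the Gaussian model. Write $\mathsf G_0/\sqrt N=US+W$ as a sum of two independent Ginibre matrices with entry variance $1/(2N)$, and condition on everything except $U$. With probability tending to one this model has the form (8), and
$$\eta\to1,\qquad\theta\to\tfrac12,\qquad\Delta\to\tfrac18,\qquad\operatorname{tr}(W^\dagger W+S^\dagger S)^{-1}\to2 .$$
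Hence $K\to1_2$. Its unconditional correlation functions on the $\zeta$-axis are at most $\pi^{-k}$, so each $\varkappa_{N,k}$ is bounded.

Along a subsequence on which all these constants converge, every model with $K\to1_2$ has the same limiting joint moments on finitely many slices. On each slice the limiting correlation functions are at most $C^k$, by the same comparison. The moments therefore determine the law, which must be that of $F$. In particular $\varkappa_{N,1}\to1/\pi$, proving (a).

Part (a), applied in both coordinates, bounds the expected area of the divisor on compact sets. Effective divisors of locally bounded area form a normal family, and their convergence is local uniform convergence of suitable defining functions [23]. So the divisors are tight.

By Hurwitz's theorem, slices at a suitable countable dense set of times identify any limit with the divisor of $F$, apart from possible extra lines $\tau=\text{const}$. Such lines would raise the intensity on slices $\zeta=\text{const}$ above $1/\pi$. This contradicts (a) and Fatou's lemma. ∎

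### F. Proof of Theorem 1

Put $e_i=\int\mathbf 1_{\mathcal K}(t,z_i)(1+|\dot z_i|^2)\,dt$. Proposition 9(a) gives $\mathbb E\sum e_i\le CN$.

Divide time into steps of length $\delta=T/\sqrt N$. Call a step *bad* for $i$ if the trajectory starts it in $\mathcal K$ and the integral of $\varphi(\dot z_i)-\bar\varphi$ over the step exceeds $\varepsilon\delta$ in modulus.

We claim that, for $T$ large and then $N$ large, the expected number of bad trajectories starting in any square of side $N^{-1/2}$ is at most $\varepsilon$. By compactness, it suffices to consider base points converging in $\mathcal K$.

Suppose first that $s=0$ at the limit. Omit the factor $s$ from the coordinates of Theorem 2, so that $K_{22}\to0$. By Proposition 9(a), the expected energy of $\dot z_i-\dot\lambda v$ in any fixed microscopic window tends to zero. The claim follows.

Suppose next that $s>0$. By Lemma 6 the limiting trajectories consist of simple zeros. Theorem 2 therefore gives convergence of trajectories together with their derivatives. The counts are uniformly integrable. The step has limiting duration $T|\dot\lambda|s\sqrt{\pi\rho}$. For $s\le s_0$, the expected averaging error is $O(s_0)$, since $\varphi$ is Lipschitz. For $s\ge s_0$ it tends to zero as $T\to\infty$, by Proposition 4. This is uniform, because the test functions range over a compact subset of $L^1(\nu)$. Markov's inequality proves the claim.

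Let $n_i$ count the bad steps of trajectory $i$. Then $\mathbb E\sum_i\delta n_i\le C\varepsilon N$, and
$$\epsilon_i\le\varepsilon+C\sqrt{e_i\,\delta(n_i+2)} .$$
By Cauchy–Schwarz, $\limsup\mathbb EN^{-1}\sum\epsilon_i\le\varepsilon+C\sqrt\varepsilon$. ∎

## IV. CUE Plus … Plus CUE Model

### A. Introduction

The flow (2) has a convenient description. By (1), the vector $(v,1)$ is orthogonal to the $z$-direction for the complex Hessian of $\Phi$. So the flow lines are the null curves, in $(t,z)$-space, of the two-form
$$d\operatorname{Im}(\Phi_z\,dz+\Phi_\lambda\,d\lambda).\tag{14}$$
At fixed time this form is $2\pi\rho\,d^2z$. If we can write it as $d\alpha\wedge d\vartheta$, then $\alpha$ and $\vartheta$ are conserved, and the eigenvalue density is uniform in them.

We also need to control the start from the unit circle, which lies outside the bulk.

**Lemma 12.** Let $B$ be independent of $U$, with $\mathbb E\operatorname{tr}B^\dagger B=1$. The eigenvalues of $U+pB$ satisfy
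$$\mathbb EN^{-1}\sum_i\sup_{p\le\delta}|z_i(p)-z_i(0)|\le C\delta.$$

*Proof.* The function $m(\lambda)=\mathbb EN^{-1}\sum|z_i(\lambda)|^2$ is subharmonic. It is radial, because the law of $U$ is invariant under phases. Schur's inequality gives $m(r)-m(0)\le r^2$.

Put $e(|\lambda|)=\mathbb EN^{-1}\sum|z_i'(\lambda)|^2$. Jensen's formula gives
$$4\int_0^re(p)\,p\log(r/p)\,dp\le r^2 .$$
Thus $\int_{r/4}^{r/2}e\le Cr$. Summing dyadically gives $\int_0^\delta e\le C\delta$, and Cauchy–Schwarz finishes the proof. ∎

### B. Solution

Take $U=U_1$ and $S=1$, and condition on the other summands. Their sum converges almost surely to an $R$-diagonal element $y$, with inner radius $r_-\le1$ and outer radius $r_+$. We use two results of [3, 4].

First, $\langle|y-z|^{-2}\rangle$ equals $1/(|z|^2-r_+^2)$ outside the annulus and $1/(r_-^2-|z|^2)$ in its hole. It is infinite in between. Apart from the origin, the bulk is therefore
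$$\max(0,1-r_+^2)<|z|^2<1+r_+^2 .$$

Second, on this annulus $\Phi$ is twice the logarithm of the Fuglede–Kadison determinant of the limit of $X-z$ [4, Theorem 4.15]. Hence $\alpha=z\Phi_z$ is the limiting mass of the disc of radius $|z|$. It increases from $0$ to $1$ across the annulus.

The potential depends only on $|z|$ and $|\lambda|$. With $\vartheta=\arg z$, the one-form in (14) is
$$\alpha\,d\vartheta+\lambda\Phi_\lambda\,d\arg\lambda .$$

For real $\lambda$, both $\alpha$ and $\vartheta$ are conserved. The flow lines with $0<\alpha<1$ stay in the bulk and carry the whole mass. Theorem 1, Proposition 9(a) and Lemma 12 give Theorem 3(b). At integer $M$, the known radial law [1, 3] is $\alpha=(M-1)|z|^2/(M^2-|z|^2)$, which gives the stated radius.

For $\lambda=e^{it}$, attach a weight $w_j$ to each summand. Homogeneity of the determinant gives $z\Phi_z+\sum_jw_j\Phi_{w_j}=1$. At weights of modulus one, symmetry gives $\lambda\Phi_\lambda=(1-\alpha)/M$. So (14) equals $d\alpha\wedge d(\vartheta-t/M)$. This proves Theorem 3(a). ∎

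The matrix returns to itself at $t=2\pi$. Its eigenvalue monodromy is thus a permutation that approximates the rotation through $2\pi/M$.

## V. CUE Plus GUE Model

### A. Introduction

Now $S=1$, $A=0$ and $B=H$. Put $q=1/(1+\eta^2)$. The critical point equation reads $\langle(|W|^2+\eta^2)^{-1}\rangle=q$. For $\lambda=p>0$, the quaternion Green's function of $pH$ at $\mathcal Z$ is $\mathcal G$, where
$$\mathcal Z=\begin{pmatrix}z&i\eta\\i\eta&\bar z\end{pmatrix},\qquad\mathcal G=\begin{pmatrix}G&-i\eta q\\-i\eta q&\bar G\end{pmatrix}.$$
Among quaternions with off-diagonal entries of this sign, it is the unique solution of the semicircle equation $\mathcal Z=\mathcal G^{-1}+p^2\mathcal G$.

### B. Solution

Put $n=|G|^2+q(1-q)$. The semicircle equation becomes
$$\frac1n=\frac1q+p^2,\qquad z=\frac{\bar G}{n}+p^2G .$$
Define
$$\alpha=|G|^2/n=q(1-p^2+p^2q),\qquad\vartheta=-\arg G.$$
Solving for $z$ gives (3). Conversely, each $0<\alpha<1$ and each $\vartheta$ give a solution with $0<q<1$, and hence a bulk point.

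Differentiating $\Psi$ gives $zG+p\Phi_\lambda=q$. Since $zG=\alpha+p^2G^2$, we obtain $\operatorname{Im}\Phi_\lambda=-p\operatorname{Im}G^2$. Therefore
$$\operatorname{Im}(G\,dz+\Phi_\lambda\,dp)=\alpha\,d\vartheta+d\operatorname{Im}\big(\tfrac12p^2G^2\big).$$
So (14) is $d\alpha\wedge d\vartheta$. The curves (3) are flow lines, they remain in the bulk for all $p>0$, and they carry total mass one. Theorem 1 gives convergence on each interval $[\delta,p_1]$, and Lemma 12 extends it to $p=0$. This proves Theorem 3(c). ∎

The real parameter $\alpha=zG-p^2G^2$ appears in [1] as an auxiliary unknown. It turns out to be a constant of motion for almost every eigenvalue.

All the curves (3) with the same $\vartheta$ start at $e^{i\vartheta}$. The limiting motion is therefore random at the instant it leaves the circle, and deterministic afterwards. The inner borderline is $\alpha=0$, so no curve with $\alpha>0$ becomes singular when the hole closes at $p=1$.

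## VI. Summary and Prospects

With a complex coupling, the quaternion potential determines the density, the path of almost every bulk eigenvalue, and the distribution of velocities along that path. The local spectral curve behind this is the same for all the unitary noises considered here.

Our proof gives no rate of convergence and says nothing about $o(N)$ exceptional trajectories. For general $A$ and $B$ it applies only while a trajectory remains in the bulk. We expect deviations from the flow to be of order $N^{-1/4}$, but have not proved this. Real matrices and the COE and CSE ensembles are not treated.
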